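# Locating Jumps in a Regression Curve and Its Derivative Under Slow Mixing and Without Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Jumps and roofs/valleys (jumps in the first derivative) of a regression curve are usually located by local averaging. Its theory relies on moments and on independence or short memory of the errors. We consider an equally spaced design and a fixed curve with finitely many singularities and Hölder smoothness $\beta>1$ between them. The errors are strictly stationary with strong mixing coefficients $\alpha(k)$, and no moment is assumed. If $\alpha(k)=O((\log k)^{-11})$, a procedure that uses only $\beta$ eventually finds the correct numbers of jumps and roofs/valleys, almost surely. It locates them within $O_P(1/n)$ and $O_P(n^{-\beta/(2\beta+1)})$, the minimax rates for independent normal errors. For the class of errors with $\alpha(k)=O(k^{-a})$, we give necessary and sufficient conditions, under a monotonicity restriction, for a sequence to be an attainable almost sure rate in Hausdorff distance. In particular, the rate $(\log n/n)^{\beta/(2\beta+1)}$ for roofs/valleys, which cannot be improved even for independent normal errors, is attainable over this class exactly when $a>1/(2\beta)$. The main tool is a nested trimmed mean that remains root-$n$ consistent under logarithmic mixing.

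**Key Words:** Almost sure convergence; Discontinuities; Hausdorff distance; Heavy tails; Kinks; Nonparametric regression; Strong mixing; Trimmed means.

## 1 Introduction

A sudden change in the level or the slope of a trend often marks an event of interest, such as a currency crisis or a fault in a production line. Such data are recorded over time. Their errors may be heavy-tailed and may stay in an unusual state for long periods. This paper asks how accurately jumps and roofs/valleys can then be located when their numbers are unknown.

Joo and Qiu (2009) treated this problem for independent and identically distributed (i.i.d.) errors with finite variance and a curve with three derivatives between its singularities. Their Theorems 4 and 5 state that the detected jumps and roofs/valleys converge to the true sets almost surely in Hausdorff distance. The errors are of the order of the bandwidths, and their conditions keep these above $n^{-1/4}$ for jumps and $(\log n/n)^{1/5}$ for roofs/valleys. See Xia and Qiu (2015) for later work on counting jumps.

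For independent errors, faster rates are known. A jump can be located within $O_P(1/n)$ (Korostelev 1987, Loader 1996, Gijbels *et al.* 1999). A single change in distribution can be located within $O(\log n/n)$ almost surely (Ferger and Stute 1992, Ferger 2001). For a roof/valley in a curve of smoothness $\beta$, the minimax rate under normal noise is $n^{-\beta/(2\beta+1)}$ (Goldenshluger *et al.* 2006, Cheng and Raimondo 2008). Goldenshluger *et al.* (2008) and Bengs and Holzmann (2019) studied adaptation to $\beta$.

For dependent errors, Wu and Zhao (2007) and Wu and Zhou (2019) detect jumps under moment and short-memory conditions. Gavioli-Akilagun and Fryzlewicz (2023) treat piecewise polynomials when partial sums of the errors can be approximated by a Wiener process. Ben Hariz *et al.* (2007) obtain $O_P(1/n)$ for a single change in distribution even under long memory, so that rate is not surprising here. Roofs/valleys are more sensitive to dependence. Under fractional Gaussian long memory, which is not strongly mixing, their minimax rate is polynomially slower (Wishart 2011). Under strong mixing with non-summable coefficients, even averages of bounded variables need not obey the usual central limit theorem (Doukhan *et al.* 1994).

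We show that, under strong mixing, this last difficulty can be avoided by trimming at every scale. The table gives the resulting rates for $\beta=3$. An asterisk means that a power of $\log n$ is omitted.

| Errors | Mode | Jumps | Roofs/valleys |
|---|---|---|---|
| i.i.d., finite variance (Joo and Qiu) | a.s. | slower than $n^{-1/4}$ | slower than $(\log n/n)^{1/5}$ |
| i.i.d., any distribution | a.s. | $\log n/n$ | $(\log n/n)^{3/7}$ |
| $\alpha(k)=O(k^{-a})$, $a>1/6$ | a.s. | $n^{-a/(1+a)}$ * | $(\log n/n)^{3/7}$ |
| $\alpha(k)=O(k^{-a})$, $0<a\le 1/6$ | a.s. | $n^{-a/(1+a)}$ * | $n^{-3a/(1+a)}$ * |
| $\alpha(k)=O((\log k)^{-11})$ | in probability | $1/n$ | $n^{-3/7}$ |

The third and fourth rows are matched by lower bounds for all procedures. We know of no earlier result that attains the independent-data rate for roofs/valleys on a fixed design under general non-summable strong mixing, or that determines their almost sure rates under mixing.

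Several ingredients are borrowed. Nested robust summaries appear in the remedian of Rousseeuw and Bassett (1990), and medians of block estimates in Nemirovsky and Yudin (1983). Separating blocks by gaps is Bernstein's device, and a variance recursion over scales was used by Ibragimov (1975) for sums under $\rho$-mixing. Our comparison of scales follows Lepski (1990). The mixture in the last part of the lower bound is of the kind used by Korostelev (1993). Flagging points and merging them into ties follows Joo and Qiu (2009).

Section 2 describes the procedures, and Section 3 states their properties and the lower bounds. Section 4 contains concluding remarks. All proofs are in the Appendix.

## 2 Jump/Roof/Valley Detection

Subsection 2.1 introduces the model and the local statistics. Subsections 2.2 and 2.3 treat jumps and roofs/valleys, and Subsection 2.4 discusses the parameters.

### 2.1 The model and a nested trimmed mean

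We observe
$$Y_i=f(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad i=1,\ldots,n, \tag{1}$$
where $\varepsilon_1,\varepsilon_2,\ldots$ is one strictly stationary sequence, the same for all $n$. Let $\alpha(k)$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over all $r$, all $A\in\sigma(\varepsilon_i:i\le r)$ and all $A'\in\sigma(\varepsilon_i:i\ge r+k)$. We always assume
$$\alpha(k)=O\big((\log k)^{-11}\big), \tag{2}$$
and sometimes the stronger condition
$$\alpha(k)=O(k^{-a})\quad\text{for some }a>0. \tag{3}$$

Let $\beta>1$ and $m=\lceil\beta\rceil-1$. We write $f\in\mathcal F_\beta$ if $f$ is left-continuous on $(0,1]$ and there are disjoint finite sets $J,R\subset(0,1)$ with the following properties.

- On each component of $(0,1)\setminus(J\cup R)$, $f^{(m)}$ exists and is Hölder with exponent $\beta-m$.
- At each $s\in J$, $f(s+)\ne f(s-)$.
- At each $s\in R$, $f$ is continuous and $f'(s+)\ne f'(s-)$.

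A bounded third derivative between singularities gives $\beta=3$. The slope may change at a jump. Such a point belongs to $J$ only, which agrees with the continuity assumption in Theorem 3 of Joo and Qiu (2009).

Put $b_j=(j+2)^2$, $\ell_0=1$, $g_j=\lceil \ell_j/b_j\rceil$ and $\ell_{j+1}=b_j(\ell_j+g_j)$. We define $U_j$ on vectors of length $\ell_j$, starting from $U_0(y)=y$. To compute $U_{j+1}$, cut the vector into $b_j$ pieces of length $\ell_j+g_j$ and apply $U_j$ to the first $\ell_j$ entries of each. Then discard the largest and the smallest result and average the rest.

For a vector of length $k\ge2$, take the largest $j$ with $\ell_j+g_j\le k$. Apply $U_j$ in the same way to $\lfloor k/(\ell_j+g_j)\rfloor$ successive pieces, and let $T$ be the plain average of the results. We call $T$ the *nested trimmed mean*. For $k=1$, put $T(y)=y$.

A version with lighter tails is also needed. For a vector of length $k$, put $b=2\lceil\log k\rceil+1$ and cut out $2b$ successive pieces of length $\lfloor k/(2b)\rfloor$. Let $V$ be the median of the values of $T$ on the odd-numbered pieces. Next, cut out five successive pieces of length $\lfloor k/5\rfloor$, and let $T^\#$ be the median of the values of $V$ on the first, third and fifth. If the vector is too short for this, $T^\#$ is its first entry.

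Both $T$ and $T^\#$ are nondecreasing in each entry and commute with adding a constant. Hence
$$\min_i v_i\le T(y+v)-T(y)\le\max_i v_i, \tag{4}$$
and the same holds for $T^\#$.

For $k$ a power of two, a *block of length $k$* is an interval $((i-1)k,ik]$. We write $Y_B$ for the observations indexed by a block $B$. The block at *offset* $\nu$ from $t$ lies $\nu$ places to the right of the block containing $nt$. Throughout, $n\ge16$, and an operation that needs unavailable observations is skipped.

### 2.2 Detection of singularities and location of jumps

Put $u=(\log n)^{-1/2}$, and use blocks whose length lies in $(nu^2/2,nu^2]$. Define $\tilde f(x)=T^\#(Y_B)$, where $B$ is the block containing $nx$.

**Procedure for Detecting Singularities**

**Step 1** Flag a design point $x\in[2u,1-2u]$ if $|\tilde f(x+u)-2\tilde f(x)+\tilde f(x-u)|>u/\log\log n$.

**Step 2** Put successive flagged points in the same tie when they are at most $4u$ apart. Represent each tie by its first point $t$. Call $t$ a jump if $|\tilde f(t+3u)-\tilde f(t-3u)|>1/\log\log n$, and a roof/valley otherwise.

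Let $k^+$ be the smallest power of two that is at least $2nu$. Each detected jump $t$ is refined as follows.

**Procedure for Locating a Jump**

**Step 1** Let $A_-$ and $A_+$ be the averages of $\arctan Y_i$ over the blocks of length $k^+$ at offsets $-2$ and $2$ from $t$.

**Step 2** For $k=k^+,k^+/2,\ldots,1$, examine the blocks of length $k$ at offsets $-3,\ldots,3$ from the current $t$. Find the first whose average of $\arctan Y_i$ is closer to $A_+$ than to $A_-$, and move $nt$ to its left endpoint. If there is none, keep $t$.

The final values of $t$ form the set $\widehat J_n$.

### 2.3 Location of roofs/valleys

Given a current position $t$, a *pass* with length $k$ and radius $\rho$ does the following. Write $h=k/n$. Choose a polynomial $\widehat P_+$ of degree at most $m$ that minimizes
$$\max_B\big|T^\#\big((Y_i-P(x_i))_{i\in B}\big)\big| \tag{5}$$
over $P$. The maximum is over the blocks of length $k$ at offsets $2,4,\ldots,2(m+1)$ from $t$. Define $\widehat P_-$ from the opposite offsets. Then move $t$ to a minimizer of $|\widehat P_+-\widehat P_-|$ on $[t-\rho,t+\rho]$. Non-unique minimizers are chosen lexicographically.

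**Procedure for Locating a Roof/Valley**

**Step 1** Make a pass with $k=k^+$ and $\rho=h$.

**Step 2** For $k=k^+/2,k^+/4,\ldots$, as long as $h\ge\tilde h_n$, make a pass with $\rho=\min(h,\omega_nh^\beta)$.

**Step 3** (Used only for the rate in probability.) Make one more pass, with $T$ in place of $T^\#$ and $\rho=h$. Here $k$ is the smallest power of two that is at least $n^{2\beta/(2\beta+1)}$.

The final values of $t$ form the set $\widehat R_n$.

### 2.4 Choice of procedure parameters

The procedures of Subsection 2.2 have no parameters to choose. In Subsection 2.3, $\omega_n$ is any sequence tending to infinity, for instance $\log\log n$. The default for $\tilde h_n$ is
$$h_n^0=(\log n/n)^{1/(2\beta+1)}.$$
These choices use no information about the errors.

If $\beta$ is unknown, fix any degree $m\ge1$ and use the following *adaptive version*. Make passes with $\rho=h$ for $k=k^+,k^+/2,\ldots$, as long as $h\ge n^{-1/3}\log n$. Let $t_h$ be the position after the pass at scale $h$. Report $t_h$ for the largest $h$ such that
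$$|t_h-t_{h'}|\le\omega_n\sqrt{\log n/(nh')}\quad\text{for all smaller scales }h'. \tag{6}$$

## 3 Statistical Properties

We first study the local statistics. Put $\bar\alpha(k)=(1+\log k)^{-11}$ under (2), and $\bar\alpha(k)=k^{-a}$ under (3).

**Theorem 1.** Assume (2). There is a real number $\mu$, depending on the law of the error sequence, such that the following hold.

(i) The variables $\sqrt k\,\{T(\varepsilon_1,\ldots,\varepsilon_k)-\mu\}$, $k\ge1$, are tight.

(ii) For a constant $C_*$ and all $k\ge1$,
$$P\Big(|T^\#(\varepsilon_1,\ldots,\varepsilon_k)-\mu|>C_*\sqrt{\log k/k}\Big)\le C_*\bar\alpha(k).$$

The number $\mu$ need not be the mean, even when the mean exists. This does no harm, because adding a constant to $f$ changes neither $J$ nor $R$.

**Theorem 2.** Assume (2) and $f\in\mathcal F_\beta$. Almost surely, for all large $n$, the detection procedure returns exactly one point for each $s\in J\cup R$ and no other point. That point is within $2u$ of $s$ and has the correct type.

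Let $d_H$ be the Hausdorff distance, taken to be 0 between two empty sets and 1 if exactly one set is empty. Call a positive sequence $h_n\to0$ *regular* if, for large $n$, $h_n$ is nonincreasing and $nh_n$ is nondecreasing. Under (3), the almost sure rates are governed by the condition
$$\sum_n (nh_n)^{-1-a}<\infty. \tag{7}$$

**Theorem 3.** Let $f\in\mathcal F_\beta$.

(i) Under (2), $d_H(\widehat J_n,J)=O_P(1/n)$.

(ii) Under (3), $d_H(\widehat J_n,J)=O(h_n)$ a.s. for every regular $h_n$ satisfying (7).

(iii) For i.i.d. errors, $d_H(\widehat J_n,J)=O(\log n/n)$ a.s.

**Theorem 4.** Let $f\in\mathcal F_\beta$.

(i) Under (2), Steps 1–3 with $\tilde h_n=h_n^0$ give $d_H(\widehat R_n,R)=O_P(n^{-\beta/(2\beta+1)})$.

(ii) Under (3), let $h_n$ be regular, satisfy (7), and obey $h_n\ge h_n^0$ for large $n$. Steps 1–2 with $\tilde h_n=h_n$ give
$$d_H(\widehat R_n,R)=O(h_n^\beta)\quad\text{a.s.}$$
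With the default $\tilde h_n=h_n^0$, they give $O(\omega_nh_n^\beta)$ a.s.

(iii) If $1<\beta\le m+1$, the adaptive version has error $O\big(\omega_n(\log n/n)^{\beta/(2\beta+1)}\big)$. This holds in probability under (2), and almost surely under (3) with $a\ge1/2$.

The next theorem shows that the conditions in Theorems 3(ii) and 4(ii) are necessary. In it, $\widehat J_n$ and $\widehat R_n$ are arbitrary measurable functions of $(Y_1,\ldots,Y_n)$ with finite subsets of $[0,1]$ as values. They may depend on the law of the errors.

**Theorem 5.** Fix $a>0$ and $\beta>1$. There is a stationary error sequence satisfying (3), with mean zero and all moments finite, for which (i) and (ii) hold for every procedure and every regular $h_n$ that violates (7).

(i) For $f(x)=I(x>s)$ and Lebesgue-almost every $s\in[1/4,1/2]$,
$$\limsup_n d_H(\widehat J_n,J)/h_n=\infty\quad\text{a.s.}$$

(ii) For some $f\in\mathcal F_\beta$ with one roof/valley and no jump,
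$$\limsup_n d_H(\widehat R_n,R)/h_n^\beta=\infty\quad\text{a.s.}$$

(iii) If instead the errors are i.i.d. $N(0,1)$, the conclusion of (ii) holds for every procedure and every regular $h_n$ with $\liminf h_n/h_n^0=0$.

Call a rate *attainable* if one procedure achieves it almost surely for every $f\in\mathcal F_\beta$ and every error sequence satisfying (3) with the given $a$. Applying Theorem 4(ii) to a constant multiple of $h_n$, we obtain the following from Theorems 3–5.

**Corollary 1.** Let $h_n$ be regular. The rate $O(h_n)$ is attainable for jumps if and only if (7) holds. The rate $O(h_n^\beta)$ is attainable for roofs/valleys if and only if (7) holds and $\liminf h_n/h_n^0>0$.

The sequence $h_n^0$ satisfies (7) exactly when $a>1/(2\beta)$. In that range, dependence does not change the almost sure rate for roofs/valleys. For $a\le1/(2\beta)$, the rate $n^{-a\beta/(1+a)}(\log n)^{c}$ is attainable exactly when $c>\beta/(1+a)$. The default procedure with $\omega_n=\log\log n$ attains all these rates without knowing $a$.

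For jumps, $n^{-a/(1+a)}(\log n)^c$ is attainable exactly when $c>1/(1+a)$. Comparing exponents shows that, for $a<\beta/(\beta+1)$, roofs/valleys can be located more accurately than jumps in the almost sure sense. This reverses the familiar order. A disturbance of length $nh$ can displace a jump by $h$, but the curves on its two sides still determine a roof/valley to within order $h^\beta$.

## 4 Concluding Remarks

We have extended almost sure detection of jumps and roofs/valleys to stationary errors with logarithmic strong mixing and no moments. In probability, the independent-data rates hold over this whole class. Under polynomial mixing, Corollary 1 describes all regular almost sure rates.

The results are asymptotic and concern a fixed curve and a fixed error law. We make no claim about constants or small samples, and no numerical study was carried out. The exponent 11 in (2) has not been optimized. Almost sure adaptation to an unknown $\beta$ is proved only for $a\ge1/2$, and with the additional factor $\omega_n$.

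## Appendix

Below, $C$ denotes constants that may depend on $f$, the smoothness, the degree and the law of the errors, but not on $n$, $k$ or $j$.

### A Proof of Theorem 1

We use an elementary comparison, closely related to the coupling inequalities in Rio (2017).

**Lemma A.1.** Let $X_1,\ldots,X_b\in[-\tau,\tau]$ be functions of the errors in successive index intervals at least $g$ apart. Let $X_1^*,\ldots,X_b^*$ be independent with the same marginal laws. If $G$ is $\Lambda$-Lipschitz in each coordinate on $[-\tau,\tau]^b$, then
$$|EG(X)-EG(X^*)|\le4b\Lambda\tau\,\alpha(g).$$

*Proof.* Take $X^*$ independent of $X$, and replace $X_i$ by $X_i^*$ for $i=b,\ldots,1$. Put $\mathcal A=\sigma(X_1,\ldots,X_{i-1})$. Condition on $\mathcal A$ and on the variables already substituted, and integrate by parts. The $i$th replacement changes the expectation by at most
$$\Lambda\int_{-\tau}^{\tau}E\big|P(X_i\le y\mid\mathcal A)-P(X_i\le y)\big|\,dy\le4\Lambda\tau\alpha(g).\qquad\square$$

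*A recursion over levels.* We have $\prod_{i<j}b_i=((j+1)!)^2$ and $1\le\ell_{j+1}/(b_j\ell_j)\le1+1/b_j+1/\ell_j$. Hence $\ell_j\asymp\prod_{i<j}b_i$ and $\log g_j\asymp j\log j$.

Write $\alpha_j=\alpha(g_j)$ and
$$\theta_j=C_0\big(b_j^{-1}+b_j^5\alpha_j\big),$$
where $C_0$ is an absolute constant chosen below. By (2), $b_j^5\alpha_j=O(j^{-1}(\log j)^{-11})$, so $\sum\theta_j<\infty$. Fix $j_0$ such that $\theta_j\le1$ for $j\ge j_0$.

Write $U_j$ for its value at $(\varepsilon_1,\ldots,\varepsilon_{\ell_j})$. We construct $c_j$ and $\sigma_j>0$, for $j\ge j_0$, such that
$$E\min\{(U_j-c_j)^2,\ b_j^3\sigma_j^2\}\le\sigma_j^2,\qquad \sigma_{j+1}^2=(1+\theta_j)\sigma_j^2/b_j. \tag{8}$$
At $j_0$, take $c_{j_0}=0$ and $\sigma_{j_0}$ large. This is possible by bounded convergence and needs no moment.

Suppose the inequality holds at level $j$. Put $b=b_j$, $\sigma=\sigma_j$ and $\tau^2=b^3\sigma^2$. Let $X_1,\ldots,X_b$ be the values of $U_j-c_j$ on the pieces that make up $U_{j+1}$, clipped to $[-\tau,\tau]$. By (8), $EX_i^2\le\sigma^2$, and each value is clipped with probability at most $b^{-3}$.

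Let $M(x)=(\sum x_i-\max x_i-\min x_i)/(b-2)$. If at most one value is clipped, the middle order statistics are unchanged, so $U_{j+1}=c_j+M(X)$. The probability that two or more are clipped is at most $b^2(b^{-6}+\alpha_j)/2$.

Define $c_{j+1}=c_j+EM(X^*)$. The Efron–Stein (1981) inequality states that the variance of a function of independent variables is at most half the sum of the expected squared changes caused by resampling one variable. Since $M$ is $(b-2)^{-1}$-Lipschitz in each coordinate,
$$\operatorname{Var}M(X^*)\le b\sigma^2/(b-2)^2.$$
The function $\{M-EM(X^*)\}^2$ is $8\tau/b$-Lipschitz in each coordinate. Lemma A.1 and $\sigma_{j+1}^2\le2\sigma^2/b$ therefore give
$$E\min\{(U_{j+1}-c_{j+1})^2,\ b_{j+1}^3\sigma_{j+1}^2\}\le\frac{\sigma^2}{b}\left\{\frac{b^2}{(b-2)^2}+32b^4\alpha_j+b_{j+1}^3b^2(b^{-6}+\alpha_j)\right\}.$$
As $b\ge4$ and $b_{j+1}\le9b/4$, the expression in braces on the right is at most $1+\theta_j$ for an absolute $C_0$. This proves (8). It follows that
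$$\sigma_j^2\le C/\ell_j,\qquad \sigma_{j+1}^2\le\sigma_j^2/2.$$

*The centre.* We have $|M(x)-\bar x|\le4\max|x_i|/(b-2)$ and $E\max|X_i^*|\le\sqrt b\,\sigma$. Hence
$$|c_{j+1}-c_j-EX_1|\le8\sigma_j/\sqrt{b_j}\le8\sigma_{j+1}.$$
Also $|EX_1|\le\sigma_j$. Thus $c_j$ converges to some $\mu$, with $|c_j-\mu|\le C\sigma_j$, and
$$|c_j+EX_1-\mu|\le C\sigma_{j+1}. \tag{9}$$

*Proof of (i).* For large $k$, $T$ averages $b'$ values of $U_j$, where $j\ge j_0$, $1\le b'\le2b_j$ and $k\le4b'\ell_j$. Centre and clip these values as above. The probability that any is clipped is at most $2b_j^{-2}$. Lemma A.1 and the boundedness of $b_j^4\alpha_j$ give
$$E(\bar X-EX_1)^2\le\sigma_j^2/b'+16b_j^3\sigma_j^2\alpha_j\le C\sigma_j^2/b'\le C/k.$$
Moreover, $\sigma_{j+1}^2\le4\sigma_j^2/b'\le C/k$. By (9) and Chebyshev's inequality,
$$P(\sqrt k\,|T-\mu|>x)\le Cx^{-2}+2b_j^{-2}.$$
Since $j\to\infty$ with $k$, tightness follows.

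*Proof of (ii).* It suffices to consider large $k$. Fix $\eta\in(0,1/4)$. By (i), there is $x$ such that $P(|T-\mu|>x/\sqrt l)\le\eta$ for vectors of every length $l$.

Take $l=\lfloor k/(2b)\rfloor$, where now $b=2\lceil\log k\rceil+1$. If $|V-\mu|>x/\sqrt l$, more than half of the $b$ values of $T$ deviate by that much. Apply Lemma A.1 to the indicators of these deviations, with $G(y)=\min\{1,(\sum y_i-(b-1)/2)_+\}$. This gives
$$q_k:=P(|V-\mu|>x/\sqrt l)\le(4\eta)^{b/2}+4b\,\alpha(l).$$
For $\eta$ small enough, the first term is at most $\bar\alpha(k)$. Since $l\asymp k/\log k$, we get $q_k^2\le C\bar\alpha(k)$ for either form of $\bar\alpha$.

The statistic $T^\#$ deviates only if two of its three values of $V$ do. This has probability at most
$$3\{q_{\lfloor k/5\rfloor}^2+\alpha(\lfloor k/5\rfloor)\}\le C\bar\alpha(k).\qquad\square$$

### B Proof of Theorem 2

**Lemma B.1.** Suppose that each block of length $k$ is declared bad with probability at most $p(k)$, where $p$ is nonincreasing. Let $k_n\to\infty$ be nondecreasing, with $\sum p(k_n)/k_n<\infty$. Then almost surely, for all large $n$, no block in $(0,n]$ of length at least $k_n$ is bad.

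*Proof.* Count the bad blocks whose length $k$ and right endpoint $r$ satisfy $k\ge k_r$. The set $\{r:k_r\le k\}$ is an initial segment of the positive integers. With $k$ running over powers of two, the expected count is therefore at most
$$\sum_k\frac{p(k)}k\,\#\{r:k_r\le k\}=\sum_r\sum_{k\ge k_r}\frac{p(k)}k\le2\sum_r\frac{p(k_r)}{k_r}<\infty.$$
So there are almost surely finitely many such blocks. Every bad block in $(0,n]$ of length at least $k_n$ is one of them, and $k_n$ eventually exceeds all their lengths. $\square$

Call a block $B$ of length $k$ *good* if $|T^\#(\varepsilon_B)-\mu|\le C_*\sqrt{\log k/k}$, and bad otherwise. Apply Theorem 1(ii) and Lemma B.1 with $k_n=n/(2\log n)$. The series is at most $C\sum n^{-1}(\log n)^{-10}$. Thus almost surely, for large $n$, all blocks in $(0,n]$ of length at least $n/(2\log n)$ are good. By (4),
$$|\tilde f(x)-f(x)-\mu|\le Cu^2$$
whenever $x\in[u,1-u]$ is farther than $u^2$ from $J$.

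Consider the second difference in Step 1.

- If $x$ is farther than $2u$ from $J\cup R$, it is $O(u^{\min(\beta,2)})=o(u/\log\log n)$. So $x$ is not flagged.
- At the design point nearest to $s\in R$, it equals $\{f'(s+)-f'(s-)\}u+o(u)$. So that point is flagged.
- At the design point nearest to $s-u/2$, for $s\in J$, it tends to $f(s+)-f(s-)$. So that point is flagged.

Hence each singularity $s$ produces exactly one tie, there are no other ties, and $|t-s|\le2u$. Finally,
$$\tilde f(t+3u)-\tilde f(t-3u)=f(s+)-f(s-)+O(u),$$
so the type is correct for large $n$. $\square$

### C Proof of Theorem 3

Fix $s\in J$. Put $\psi_\pm(y)=\arctan(y+f(s\pm))$ and $e_\pm=E\psi_\pm(\varepsilon_1)$. Since arctan is strictly increasing, $\eta=|e_+-e_-|/5$ is positive. In this proof, a block is *bad* if its average of $\psi_+(\varepsilon_i)$ or $\psi_-(\varepsilon_i)$ differs from the expectation by more than $\eta$.

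*The probability of a bad block.* We show that it is at most $C\bar\alpha(k)$. Fix one sign, and let $q_l$ be the probability that an average of $l$ successive terms deviates by more than $\eta/2$. Covariances at lag $i$ are at most $C\alpha(i)$. Chebyshev's inequality gives $q_l\le Cl^{-1}(1+\sum_{i\le l}\alpha(i))$. Hence $q_l^r\le C\bar\alpha(l)$ for some fixed integer $r$.

Choose a power of two $b\ge4\pi r/\eta$, and cut a block of length $k\ge b$ into $b$ equal pieces. If the overall average deviates by more than $\eta$, at least $2r$ pieces deviate by more than $\eta/2$. Some $r$ of them are pairwise non-adjacent. This has probability at most
$$2^b\{q_{k/b}^r+r\alpha(k/b)\}\le C\bar\alpha(k).$$
For i.i.d. errors, Hoeffding's inequality gives instead the bound $4e^{-ck}$, for some $c>0$.

*The refinement.* By Theorem 2 and Lemma B.1, almost surely for large $n$ we have $|nt-ns|\le k^+$ initially, and the two blocks in Step 1 are not bad. They lie on opposite sides of $s$, so $|A_\pm-e_\pm|\le\eta+o(1)$.

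All examined blocks are within $Cnu$ of $ns$. An examined block that is not bad and lies on one side of $ns$ therefore has its average within $\eta+o(1)$ of the corresponding $e_\pm$. It is assigned to the correct side.

Suppose that $|nt-ns|\le2k$ before the update at length $k$, and that the seven examined blocks are not bad. The block containing $ns$ has offset between $-2$ and $2$. The selected block is that one or the next, so afterwards $|nt-ns|\le k$. This is the hypothesis for the next length. Whatever the data, an update moves $nt$ by at most $4k$.

Consequently, if no examined block of length at least $k^*\ge1$ is bad, the final position satisfies
$$|nt-ns|\le10k^*. \tag{10}$$

For (ii), apply Lemma B.1 with $k_n=nh_n$. This sequence tends to infinity by (7), and we take $k^*=k_n$ in (10). For (iii), take $k_n=C\log n$ with $C$ large.

For (i), note that until a bad block is met, each examined block is at most five places from the block of the same length containing $ns$. The probability that any such block of length at least $k^*$ is bad is at most $C\sum_{k\ge k^*}\bar\alpha(k)$, summed over powers of two. This tends to zero as $k^*\to\infty$, uniformly in $n$. Since $J$ is finite, the theorem follows. $\square$

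### D Proof of Theorem 4

Fix $s\in R$. We first analyse one pass, made with either $T$ or $T^\#$.

**Lemma D.1.** Let the fitted degree satisfy $m\ge\lceil\beta\rceil-1$, and let $n$ be large. Suppose that $|t-s|\le\rho\le h\le4u$. Suppose also that the statistic, applied to the errors, is within $e$ of $\mu$ on every block used. Then the new position $t'$ satisfies $|t'-s|\le C(h^\beta+e)$.

*Proof.* The blocks at positive offsets lie to the right of $ns$, and those at negative offsets lie to its left. Let $Q_\pm$ be $\mu$ plus the one-sided Taylor polynomials of $f$ at $s$, of degree $\lceil\beta\rceil-1$. By (4), criterion (5) at $Q_+$ is at most $\eta=e+Ch^\beta$.

Let $P$ be any polynomial of degree at most $m$ at which the criterion is at most $\eta'$. By (4) and the intermediate value theorem, each block contains a real point $ny_\nu$ with $|P(y_\nu)-Q_+(y_\nu)|\le\eta+\eta'$. These $m+1$ points $y_\nu$ are at least $h$ apart and within $(2m+3)h$ of $t$. Lagrange interpolation gives
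$$|P-Q_+|\le C(\eta+\eta')\quad\text{on }[t-h,t+h].$$
Thus the criterion, which is continuous by (4), has bounded level sets, and a minimizer exists. Taking $\eta'=\eta$ gives $|\widehat P_+-Q_+|\le C\eta$ on this interval. The same holds for $\widehat P_--Q_-$.

The polynomial $Q_+-Q_-$ vanishes at $s$ and has derivative $\tilde d=f'(s+)-f'(s-)\ne0$ there. Since $s$ lies in the search interval,
$$\tfrac12|\tilde d|\,|t'-s|\le|Q_+-Q_-|(t')\le|\widehat P_+-\widehat P_-|(t')+C\eta\le|\widehat P_+-\widehat P_-|(s)+C\eta\le C\eta.\qquad\square$$

We now use "good" as in Appendix B. If $h\ge h_n^0$, then $\sqrt{\log k/k}\le h^\beta$. A pass on good blocks that starts with $|t-s|\le\rho$ then ends with $|t-s|\le Ch^\beta$. For large $n$, uniformly in $h\le4u$,
$$Ch^\beta\le\min\{h/2,\ \omega_n(h/2)^\beta\}.$$
So the next pass again starts with $|t-s|\le\rho$. By Theorem 2 and its proof, the first pass eventually meets this condition and uses good blocks.

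*Proof of (ii).* By Lemma B.1, almost surely for large $n$, all blocks in $(0,n]$ of length at least $nh_n$ are good. The induction above covers the first pass and all passes with $h\ge h_n$. The last of these has $h<2h_n$, and so leaves an error of at most $Ch_n^\beta$.

If $\tilde h_n=h_n$, there are no further passes. If $\tilde h_n=h_n^0$, the remaining passes move $t$ by at most $\omega_n\sum h^\beta\le C\omega_nh_n^\beta$ in total.

*Proof of (i).* While the induction continues, each block used is at most $2m+3$ places from the block of the same length containing $ns$. The probability that one of these with length at least $nh_n^0$ is bad is at most $C\sum_{k\ge nh_n^0}\bar\alpha(k)$, summed over powers of two. This tends to zero.

So, with probability tending to one, Step 2 ends with error at most $C(h_n^0)^\beta=o(n^{-1/(2\beta+1)})$. Step 3 then satisfies the location hypothesis of Lemma D.1. Its blocks belong to a deterministic collection of bounded size, so Theorem 1(i) gives $e=O_P(k^{-1/2})$. Both $h^\beta$ and $k^{-1/2}$ are $O(n^{-\beta/(2\beta+1)})$.

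*Proof of (iii).* All lengths used are at least $k_n=n^{2/3}\log n$. For $a\ge1/2$, $\sum k_n^{-1-a}<\infty$, so almost surely the blocks are eventually all good. Under (2), the blocks near $ns$ are all good with probability tending to one, as in (i). Lemma D.1 then gives, by induction over the passes,
$$|t_h-s|\le C\Big\{h^\beta+\sqrt{\log n/(nh)}\Big\}\le h/2.$$

Let $h^*$ be the scale in $[h_n^0,2h_n^0)$. It is among those used when $n$ is large. For $h'\le h^*$, the error of $t_{h'}$ is at most $C\sqrt{\log n/(nh')}$, so $h^*$ satisfies (6) for large $n$. The selected scale is therefore at least $h^*$. By (6), its estimate is within $\omega_n\sqrt{\log n/(nh^*)}\le\omega_n(h_n^0)^\beta$ of $t_{h^*}$. $\square$

### E Proof of Theorem 5

*The errors.* For $l\ge1$ and $t\in\mathbb Z$, declare the integer interval $(t,t+2^l]$ *active* with probability $2^{-l(1+a)}$, independently of all other intervals. Let $H$ run over the $2^l$ Haar vectors of that interval. These are the constant vector 1 and, for each of its dyadic subintervals of length at least two, the vector equal to $1$ on the left half, $-1$ on the right half and $0$ elsewhere. Put
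$$\varepsilon_i=\zeta_i+\sum_{(l,t)\text{ active}}l\sum_H\zeta_{l,t,H}H(i),$$
where the $\zeta$'s are independent $N(0,1)$ variables, independent of the active intervals. The sequence is stationary and symmetric.

The number $N_l$ of active intervals of length $2^l$ covering $i$ is binomial with mean $2^{-la}$, so $EN_l^r\le C_r2^{-la}$ for integers $r\ge1$. Given $N_l$, these intervals contribute a centred normal variable of variance $N_ll^2(l+1)$. By Minkowski's inequality, all moments of $\varepsilon_i$ are finite.

Now delete the contributions of all intervals containing both $r$ and $r+k$. The errors up to $r$ become independent of those from $r+k$ onwards. The deletion changes the sequence with probability at most $\sum_{2^l>k}2^{-la}\le Ck^{-a}$. Hence (3) holds.

*The curves.* Put $\gamma=1$ in (i), and $\gamma=\beta$ in (ii) and (iii). Let $z_j$, $j\ge j_1$, be independent fair bits, independent of the errors. Define
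$$\delta_j=2^{-j\gamma},\qquad s_j=\tfrac14+\sum_{j_1\le i<j}z_i\delta_i,\qquad s=\lim s_j.$$
In (i), take $j_1=3$ and $f(x)=I(x>s)$. Then $s$ is uniform on $[1/4,1/2]$.

In (ii) and (iii), take $j_1$ so large that $s\le1/2$ and $s-s_j\le2^{-j-1}$ for all $j\ge j_1$. Let $\chi$ be infinitely differentiable, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Put $f=0$ on $[0,s]$, and
$$f(x)=x-\tfrac14-\sum_{j\ge j_1}z_j\delta_j\,\chi\big(2^j(x-s_j)\big),\qquad x>s.$$
The derivative of the $j$th term vanishes unless $x-s\in[2^{-j-1},2^{-j+1}]$. So at most three terms have a nonzero derivative at any point. The $r$th derivative of the $j$th term is $O(2^{-j(\beta-r)})$, so the $m$th derivatives have uniformly bounded Hölder seminorms of exponent $\beta-m$. Also $f(s+)=0$ and $f'(s+)=1$. Thus $f\in\mathcal F_\beta$, with $R=\{s\}$, $J=\emptyset$ and a Lipschitz constant that is bounded uniformly in the bits.

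In every case, changing the single bit $z_j$ moves $s$ by $\delta_j$ and changes $f$ only on
$$Z_j=[s_j,\ s_j+3\cdot2^{-j}].$$
The supremum and the total variation of the change are bounded by a fixed constant $V_0$. In (ii) and (iii), its supremum is also at most $C\delta_j$.

*Reduction.* For integers $D,n_0\ge1$, let $A$ be the event that the relevant Hausdorff error is at most $Dh_n^\gamma$ for all $n\ge n_0$. It suffices to show that $P(A)=0$. A countable union and Fubini's theorem then give the assertions for almost every choice of the bits.

If $P(A)>0$, martingale convergence yields an event $E$, depending on finitely many of the bits and normal variables, such that
$$P(A\cap E)>\tfrac34P(E). \tag{11}$$
In (i) and (ii), we apply this conditionally on the active intervals.

*Proof of (i) and (ii).* For a large integer $K$, let $k(t)$ be the smallest power of two that is at least $Kth_t$. The interval $(t,t+k(t)]$ is active with probability at least $(2Kth_t)^{-1-a}$. These events are independent, and (7) fails. So almost surely, for every large $K$, infinitely many of them occur. Condition on such a configuration, and suppose that (11) holds.

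Take $K>120D$, and take a large $t$ for which $(t,t+k]$ is active, where $k=k(t)=2^l$. Note that $k(t)/t\to0$. Choose $j$ with
$$k/(60t)<2^{-j}\le k/(30t).$$
For large $t$, the event $E$ involves neither $z_j$ nor the coefficient vector $\zeta=(\zeta_{l,t,H})_H$. Condition on all the other variables.

Let $n$ be the smallest integer with $ns_j>t$. Then $2t\le n\le5t$ and $ns_j\le t+1$. Hence all indices $i$ with $i/n\in Z_j$ lie in $(t,t+k]$. Moreover,
$$\delta_j>(Kh_n/60)^\gamma>2Dh_n^\gamma.$$

Let $\Delta$ be the difference, at these design points, between the curves with $z_j=0$ and $z_j=1$, extended by zero to $(t,t+k]$. Expand it as $\Delta=\sum_Hc_HH$. The constant coefficient is at most $V_0$ in absolute value. Every other $|c_H|$ is at most the variation of $\Delta$ on the support of $H$. Summing level by level gives $\sum c_H^2\le(l+1)V_0^2$.

Since $th_t$ is bounded away from zero, we may take $K$, and hence $l$, so large that $v=(c_H/l)_H$ has norm at most 1.

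The values $(z_j,\zeta)=(0,\zeta)$ and $(1,\zeta+v)$ give identical observations at sample size $n$. Their singularities are more than $2Dh_n^\gamma$ apart, so they cannot both belong to $A$. The total variation distance between $N(0,I)$ and $N(v,I)$ is at most $1/2$. Thus the conditional probability of $A$ is at most $(1+1/2)/2=3/4$. This contradicts (11).

*Proof of (iii).* Now $\varepsilon_i=\zeta_i$. Let $c>0$ be a small constant, chosen below. Take $N$ large along a subsequence on which $h_N/h_N^0\to0$, and choose $j$ with $ch_N^0\le2^{-j}<2ch_N^0$. Then $\delta_j>2Dh_n^\beta$ for all $n\ge N$. Condition on all bits except $z_j$, and call the two possible curves $f_0$ and $f_1$.

Choose sample sizes $n_1,\ldots,n_L$ in $[N,2N]$, spaced $\lceil25N2^{-j}\rceil$ apart, with $L\ge2^j/26$. The index sets $I_r=\{i:i/n_r\in Z_j\}$ are disjoint, and their elements are at least $N/4$.

At sample size $n_r$, the two mean vectors differ only on $I_r$, by a vector $\Delta_r$ with
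$$\|\Delta_r\|^2\le CN2^{-j(2\beta+1)}\le C(2c)^{2\beta+1}\log N.$$
The minimum of the two densities of $(Y_i)_{i\in I_r}$ has integral $2\Phi(-\|\Delta_r\|/2)$, where $\Phi$ is the standard normal distribution function. For $c$ small enough, this is at least $\pi_N=N^{-1/(4\beta+2)}$. Note that $L\pi_N\to\infty$.

We construct two coupled error sequences. Choose $r$ uniformly, and draw $(y_i)_{i\in I_r}$ from the normalized minimum of the two densities. For $\nu=0,1$, put $\varepsilon_i^\nu=y_i-f_\nu(i/n_r)$ on $I_r$. Elsewhere, let the two sequences share independent $N(0,1)$ values.

Relative to the i.i.d. law, $\varepsilon^\nu$ has density $L^{-1}\sum_r\Lambda_r$, where the $\Lambda_r$ are independent, have mean one and are bounded by $1/\pi_N$. This density has variance at most $1/(L\pi_N)$. So the law of $\varepsilon^\nu$ is within $\tfrac12(L\pi_N)^{-1/2}$ of the i.i.d. law in total variation.

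The pairs $(f_0,\varepsilon^0)$ and $(f_1,\varepsilon^1)$ give the same observations at sample size $n_r$, so they cannot both belong to $A$. For large $N$, they agree in all coordinates on which $E$ depends, and these coordinates have their original law. Averaging over the bits gives
$$P(A\cap E)\le\tfrac12P(E)+\tfrac12(L\pi_N)^{-1/2}.$$
For large $N$, this contradicts (11). $\square$
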